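# Exact Complexity Certification of a Nonnegative Least-Squares Method for Quadratic Programs with Parameter-Dependent Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Arnström, Bemporad and Axehill showed that a nonnegative least-squares method for strictly convex quadratic programming visits the same working sets as an active-set method applied to the dual. This certifies its complexity when the Hessian and the constraint matrix are constant. We show that both methods, when cold-started and run in exact arithmetic, follow a rule that involves only minors of the problem data. This gives exact certification when all data are polynomials in the parameter, provided that the Hessian stays positive definite. The regions of the certificate have degree at most $(r+1)\delta$, where $\delta$ is the degree of the data and $r$ is the rank of the variation of the KKT matrix. For a fixed number of parameters, they can be listed with a delay that is polynomial in the input size and the worst-case iteration count. For an unrestricted number of parameters, deciding whether an iteration budget given in unary can be exceeded is complete for the existential theory of the reals, even if only one constraint normal varies. For affine data with $m$ constraints, at most $m$ variables and $p\ge m$ parameters, the largest possible number of regions is $2^{\Theta(m\min\{p,m^2\})}$.**

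***Index Terms*—Optimization algorithms, Predictive control, Linear parameter-varying systems**

## I. Introduction

A model predictive control (MPC) law is often evaluated by solving a quadratic program (QP), and the solver must finish within one sampling period. Active-set methods are a common choice for this task. Examples are the dual methods in [1], [2] and the method in [3], which applies the Lawson–Hanson algorithm [4] to a nonnegative least-squares (NNLS) reformulation of the QP. The Lawson–Hanson algorithm can take exponentially many iterations [5], so useful guarantees have to be computed for the family of QPs at hand.

Exact complexity certification does this by partitioning the parameter set according to the working-set sequence of the solver [6], [7]. Arnström, Bemporad and Axehill [8] certified the NNLS method by proving that, on feasible problems, it has the same working-set sequence as the method of [7] applied to the dual. Later work covers proximal-point iterations [9], numerical errors [10], execution time [11] and flight hardware [12]. In all of these, the Hessian and the constraint matrix of the QP are constant. This excludes MPC with a parameter-varying model, online weight tuning and state-dependent constraint normals. Guarantees that do not depend on the matrices are available for certain interior-point methods [13], but we know of no exact certificate for an active-set method in this setting.

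In this paper we remove the restriction to constant matrices. The contributions are as follows.

1. We strengthen the equivalence in [8]. Whether or not the QP is feasible, both methods follow an iterate-free rule whose tests are linear in the minors of the data (Theorem 1).
2. This gives exact certification for strictly convex QPs with polynomial data. The degree of the regions does not grow with the number of iterations, and the polyhedral certificate of [8] is the case of constant matrices and affine data (Theorem 2).
3. With a single varying constraint normal, the worst case can be made to occur on any subset of the unit box defined by strict quadratic inequalities (Theorem 3). Hence no polyhedral certificate exists in general.
4. For affine data with $n\le m$ variables and $p\ge m$ parameters, we determine the largest number of regions up to a constant factor in the exponent. It reaches $2^{\Theta(m^3)}$, whereas constant matrices allow only $2^{O(m^2)}$ (Theorem 4).

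Expressing pivot steps through signs of determinants is a classical idea from oriented-matroid programming; see Todd [14] for QPs. The structure of the search direction used in Lemma 2 is known from [1] and [7]. The closest counting result is due to Foniok, Gärtner, Klaus and Sprecher [15]. They show that P-matrix complementarity problems induce $2^{\Theta(m^3)}$ orientations of the $m$-cube, and at most $2^{O(m^2)}$ for a fixed matrix. We borrow their counting arguments. Their lower bound, however, distinguishes entire orientations and uses nonsymmetric matrices, whereas ours must distinguish single runs of a fixed algorithm on symmetric data.

## II. Problem formulation

We study the multi-parametric QP (mpQP)

$$\underset{x}{\text{minimize}}\ \ \tfrac12x^TH(\theta)x+f(\theta)^Tx\quad\text{subject to}\ \ A(\theta)x\le b(\theta),\tag{1}$$

with $x\in\mathbb R^n$, $m$ constraints, and $\theta$ in a polytope $\Theta_0\subseteq\mathbb R^p$. All entries of $H,f,A,b$ are polynomials of degree at most $\delta$, where $\delta\ge1$. The matrix $H(\theta)$ is symmetric and positive definite on $\Theta_0$. Feasibility is not assumed. Define

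$$K(\theta)\triangleq\begin{pmatrix}H&A^T\\-A&0\end{pmatrix},\qquad r\triangleq\max_{\theta\in\mathbb R^p}\operatorname{rank}\big(K(\theta)-K(0)\big).$$

The zero block gives $r\le2n$. The setting of [8] is $r=0$, $\delta=1$.

Let $Q\triangleq AH^{-1}A^T$ and $d\triangleq b+AH^{-1}f$. The dual of (1) is

$$\underset{\lambda\ge0}{\text{minimize}}\ \ \tfrac12\lambda^TQ\lambda+d^T\lambda.\tag{2}$$

Its gradient $Q\lambda+d$ equals the slack $b-Ax$ at $x=-H^{-1}(f+A^T\lambda)$.

Write $Q=MM^T$ with $M\in\mathbb R^{m\times n}$, put $E\triangleq[M\ \ d]^T$, and fix $\gamma>0$. The reformulation in [3] is

$$\underset{y\ge0}{\text{minimize}}\ \ \varphi(y)\triangleq\tfrac12\|Ey+\gamma e_{n+1}\|_2^2.\tag{3}$$

The gradient of $\varphi$ is $Gy+\gamma d$, where $G\triangleq E^TE=Q+dd^T$.

### A. Notation

Subscripts select components and submatrices, and $e_i$ is the $i$th unit vector. The working set is $\mathcal W$. The empty matrix has determinant one. For ordered index lists with $|I|=|J|+1$, let

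$$\langle I\,|\,J\rangle\triangleq\det[\,Q_{IJ}\ \ d_I\,]=\det[\,G_{IJ}\ \ d_I\,].\tag{4}$$

The two determinants agree because corresponding columns of $G$ and $Q$ differ by multiples of $d$. We use the minors

$$\Delta\triangleq\det Q_{\mathcal{WW}},\qquad P_i\triangleq\langle\mathcal W\setminus i,\,i\ |\ \mathcal W\setminus i\rangle,\qquad R_{hl}\triangleq\langle U,h,l\ |\ U,j\rangle.$$

Here $i$ is any index, $j$ is the index most recently added to $\mathcal W$, the indices $h,l\in\mathcal W\setminus j$ are distinct, and $U=\mathcal W\setminus\{j,h,l\}$. A set that appears on both sides of the bar is ordered in the same way on both.

### B. The two active-set methods

Throughout, arithmetic is exact, the methods are cold-started, ties are resolved in favour of the smallest index, and $\epsilon\ge0$ is a fixed tolerance.

**Algorithm 1** NNLS method [3], [8].

1. $\mathcal W\leftarrow\emptyset$; $y\leftarrow0$
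2. **repeat**
3. $\quad y^*\leftarrow$ minimizer of $\varphi$ over all vectors supported on $\mathcal W$
4. $\quad$**if** $y^*\ge0$ **then**
5. $\qquad\sigma\leftarrow\gamma+d^Ty^*$; $\ w\leftarrow Gy^*+\gamma d$
6. $\qquad$**if** $\sigma=0$ **then return** "infeasible"
7. $\qquad$**if** $w\ge-\sigma\epsilon$ **then return** "solved", $\lambda=y^*/\sigma$
8. $\qquad j\leftarrow\arg\min_{i\notin\mathcal W}w_i$; $\ \mathcal W\leftarrow\mathcal W\cup\{j\}$; $\ y\leftarrow y^*$
9. $\quad$**else** $l\leftarrow\arg\min_{h:\,y^*_h<0}\alpha_h$, where $\alpha_h=y_h/(y_h-y_h^*)$
10. $\qquad y\leftarrow y+\alpha_l(y^*-y)$; $\ \mathcal W\leftarrow\mathcal W\setminus\{l\}$

**Algorithm 2** is the standard active-set method for (2) [7], [8], with iterate $\lambda$.

- If $Q_{\mathcal{WW}}$ is nonsingular, it performs the same steps with $y^*,w,\sigma$ replaced by $\lambda^*,\mu,1$. Here $\lambda^*$ is supported on $\mathcal W$, $Q_{\mathcal{WW}}\lambda^*_{\mathcal W}=-d_{\mathcal W}$ and $\mu=Q\lambda^*+d$.
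- Otherwise it takes $\tilde\lambda$ supported on $\mathcal W$ with $Q_{\mathcal{WW}}\tilde\lambda_{\mathcal W}=0$ and $d^T\tilde\lambda<0$. If $\tilde\lambda\ge0$, it returns "infeasible". If not, it moves $\lambda$ along $\tilde\lambda$ as far as nonnegativity permits and removes the blocking index.

An *iteration* is one pass through the loop. It is *stationary* if the test in Line 4 succeeds. A *run* is the sequence of working sets together with the final verdict. A *region* is a maximal subset of $\Theta_0$ on which the run is constant. To certify an algorithm is to compute all regions and their runs.

## III. Properties of the NNLS algorithm

In this section $\theta$ is fixed. We express each decision of Algorithm 1 through $\Delta$, $P_i$ and $R_{hl}$.

### A. Least-squares subproblems

*Lemma 1:* Suppose that $\Gamma\triangleq\det G_{\mathcal{WW}}>0$, and define $\sigma$ and $w$ as in Line 5. Then

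$$y_i^*=-\frac{\gamma}{\Gamma}P_i\ \ (i\in\mathcal W),\qquad w_i=\frac{\gamma}{\Gamma}P_i\ \ (i\notin\mathcal W),\qquad\sigma=\frac{\gamma}{\Gamma}\Delta\ge0.$$

*Proof:* We have $y^*_{\mathcal W}=-\gamma G_{\mathcal{WW}}^{-1}d_{\mathcal W}$. The first identity is Cramer's rule combined with (4). For $i\notin\mathcal W$, a Schur complement gives

$$P_i=\Gamma\,(d_i-G_{i\mathcal W}G_{\mathcal{WW}}^{-1}d_{\mathcal W})=\Gamma w_i/\gamma.$$

Finally, $\Delta=\det(G_{\mathcal{WW}}-d_{\mathcal W}d_{\mathcal W}^T)=\Gamma(1-d_{\mathcal W}^TG_{\mathcal{WW}}^{-1}d_{\mathcal W})=\Gamma\sigma/\gamma$, and $\Delta\ge0$ because $Q\succeq0$. ∎

### B. Adding an index to $\mathcal W$

*Lemma 2:* In every iteration, $G_{\mathcal{WW}}\succ0$, and $y$ is nonnegative and supported on $\mathcal W$. In every iteration after the first, $j\in\mathcal W$, $y_j^*>0$ and

$$(Gy+\gamma d)_{\mathcal W}=-s\,e_j\quad\text{for some }s>0.\tag{5}$$

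No working set occurs in two stationary iterations, and Algorithm 1 terminates.

*Proof:* We use induction on the iterations. Suppose that $j$ is added. Then $w_j<-\sigma\epsilon\le0$, while $w$ vanishes on the old working set. Since $w=E^T(Ey^*+\gamma e_{n+1})$, column $j$ of $E$ is not in the span of the old columns. Hence $G_{\mathcal{WW}}\succ0$ for the new working set, and (5) holds with $s=-w_j$.

Whenever (5) holds, we have

$$y^*-y=sv,\qquad v_{\mathcal W}\triangleq G_{\mathcal{WW}}^{-1}e_j,\tag{6}$$

with $v$ supported on $\mathcal W$. As $v_j>0$, it follows that $y_j^*>0$, so $j$ is not removed. A removal uses a step $\alpha_l\in[0,1)$. This step keeps $y\ge0$, makes $y_l=0$, and multiplies the left side of (5) by $1-\alpha_l$. The induction is complete.

The line searches do not increase $\varphi$. In each stationary iteration after the first, $y\ne y^*$ by (6), so $\varphi(y^*)<\varphi(y)$. Thus no stationary working set repeats. There are no more removals than additions, so the algorithm terminates. ∎

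### C. Removing an index from $\mathcal W$

The ratios $\alpha_h$ depend on the preceding line searches. The next lemma shows that each comparison between them is nevertheless decided by one minor. We write $(a,a')\ge_{\rm lex}0$ if either $a>0$, or $a=0$ and $a'\ge0$.

*Lemma 3:* An index $l\in\mathcal W\setminus j$ is removed if and only if $P_l>0$ and, for all $h\in\mathcal W\setminus\{j,l\}$,

$$R_{hl}\ge0\ \text{ if }h>l,\qquad(R_{hl},-P_h)\ge_{\rm lex}0\ \text{ if }h<l.\tag{7}$$

*Proof:* By Lemma 1, $l$ is a candidate in Line 9 exactly when $P_l>0$. Assume this, and let $z=y+\alpha_l(y^*-y)$.

If $y_h^*\ge0$, then $z_h\ge0$. If $y_h^*<0$, then $z_h$ has the sign of $\alpha_h-\alpha_l$. Hence $l$ is selected if and only if $z_h\ge0$ for all $h$, with strict inequality whenever $h<l$ and $P_h>0$. Since $y_j^*>0$, the index $h=j$ imposes no condition. It remains to show that $z_h$ has the sign of $R_{hl}$.

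From (6) and $y_l^*<0\le y_l$ we get $v_l<0$. The point $z$ lies on the line through $y^*$ with direction $v$, and $z_l=0$. Therefore $z=y^*-(y_l^*/v_l)v$, and

$$-v_lz_h=y_l^*v_h-y_h^*v_l.$$

Order $\mathcal W$ as $(U,j,h,l)$, and let $F$ consist of the first $|\mathcal W|-2$ columns of the identity matrix. Then

$$G_{\mathcal{WW}}\,\big[\,F\ \ \ {-y^*_{\mathcal W}/\gamma}\ \ \ v_{\mathcal W}\,\big]=\big[\,G_{\mathcal W,(U,j)}\ \ \ d_{\mathcal W}\ \ \ e_j\,\big].$$

The determinant of the left side is $(\Gamma/\gamma)(y_l^*v_h-y_h^*v_l)$. On the right, the only nonzero entry of the last column is in position $(|U|+1,|U|+3)$. Expanding along that column and using (4) gives $R_{hl}$. Thus $R_{hl}=(\Gamma/\gamma)(-v_l)z_h$. ∎

### D. Relation to the dual method and the singular case

For feasible problems, the next lemma is [8, Theorem 1]. We give a short proof that also covers infeasible problems.

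*Lemma 4:* Algorithms 1 and 2 have the same run.

*Proof:* We show by induction that the working sets agree and that $\lambda$ is a positive multiple of $y$. The normal equations can be written $Q_{\mathcal{WW}}y^*_{\mathcal W}=-\sigma d_{\mathcal W}$.

If $\Delta>0$, then $\sigma>0$, $\lambda^*=y^*/\sigma$ and $\mu=w/\sigma$. If $\Delta=0$, then $\sigma=0$, so $y^*_{\mathcal W}\in\ker Q_{\mathcal{WW}}$ and $d^Ty^*=-\gamma$. This kernel is one-dimensional because $G_{\mathcal{WW}}$ is nonsingular. Hence $\tilde\lambda$ is a positive multiple of $y^*$. In both cases the algorithms act alike when $y^*\ge0$.

Otherwise, the trial points of either line search are positive multiples of $y+ty^*$, where $t\ge0$ increases strictly with the step length. In both searches, an index $h$ with $y_h^*<0$ blocks at $t=-y_h/y_h^*$. So the same index is removed, and the new iterates are again positive multiples of each other. ∎

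*Remark 1:* If Line 6 returns, then $y^*\ge0$, $A^Ty^*=0$ and $b^Ty^*=-\gamma<0$. So (1) is indeed infeasible.

## IV. Certification of the NNLS algorithm

We can now state the main results. The first eliminates the iterates from both algorithms.

*Theorem 1:* For every $\theta\in\Theta_0$, Algorithms 1 and 2 terminate with the same run. In each iteration, exactly one outcome in Table I has its condition satisfied, and both algorithms take that outcome.

| Outcome | Condition |
|---|---|
| infeasible | (S) and $\Delta=0$ |
| solved | (S), $\Delta>0$, and $P_i+\epsilon\Delta\ge0$ for all $i\notin\mathcal W$ |
| add $i\notin\mathcal W$ | (S), $\Delta>0$, $P_i+\epsilon\Delta<0$, and $P_i\le P_h$ for all $h\notin\mathcal W$, strictly if $h<i$ |
| remove $l\in\mathcal W\setminus j$ | $P_l>0$ and (7) |

TABLE I: The sign rule. Condition (S) means that $P_h\le0$ for all $h\in\mathcal W$.

*Proof:* Lemmas 2 and 4 give termination and equality of the runs. By Lemma 2, Lemma 1 applies in every iteration, and it turns Lines 4–8 into the first three rows. The last row is Lemma 3, since $j$ is never removed. ∎

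Each condition in Table I defines a convex cone in the space of the minors. In particular, all minors may be multiplied by $\det H(\theta)>0$. This removes the inverse of $H$.

*Lemma 5:* After multiplication by $\det H(\theta)$, each of $\Delta$, $P_i$ and $R_{hl}$ is, up to a fixed sign, a minor of

$$Z(\theta)\triangleq\begin{pmatrix}H&A^T&f\\-A&0&b\end{pmatrix}.$$

This minor is a polynomial in $\theta$ of degree at most $(r+1)\delta$.

*Proof:* The Schur complement of $H$ in $Z$ is $[Q\ \ d]$, which proves the first claim. In the minor, write each column taken from $K(\theta)$ as a column of $K(0)$ plus a column of $K(\theta)-K(0)$, and expand multilinearly. Terms with more than $r$ columns of the second kind vanish for every $\theta$. The last column of $Z$ contributes degree at most $\delta$. ∎

*Theorem 2:* Consider (1) and either of Algorithms 1 and 2.

1. The region of a run with $k$ iterations is the set of $\theta\in\Theta_0$ that satisfy the corresponding $k$ conditions of Table I. These involve at most $2mk$ polynomials, each of degree at most $(r+1)\delta$.
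2. Let the data, $\Theta_0$ and $\epsilon$ be rational, with total encoding length $L$ when polynomials are written densely. Let $\bar k$ be the worst-case number of iterations. Then all regions and their runs can be listed without repetition, using $(\bar kL)^{O(p)}$ bit operations before the first output, between outputs, and after the last. In particular, $\bar k$ is computed exactly.

*Proof:* A run determines $\mathcal W$ and $j$ in each iteration, and each condition in Table I involves at most $2m$ linear combinations of minors. Part 1 thus follows from Theorem 1 and Lemma 5.

For Part 2, search the tree of initial segments of runs depth-first. A node has at most $m+2$ candidate children, one for each outcome. Keep a child if some $\theta\in\Theta_0$ satisfies all conditions accumulated up to it. Because the algorithms terminate, every retained node has a complete run below it. Hence $O(m\bar k)$ nonemptiness tests suffice to reach the next output or to finish.

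Put $D=(r+1)\delta$. The required minors of $Z$ are obtained by interpolation on $\{0,\dots,D\}^p$ in time $L^{O(p)}$. Renegar's algorithm [16] decides whether a Boolean combination of $s$ polynomial inequalities of degree at most $D$ in $p$ variables has a real solution. Its running time is $(2sD)^{O(p)}$ times a polynomial in the length of the formula. Here $s\le2m\bar k+L$ and $D\le L^{O(1)}$, which gives the bound. ∎

For $r=0$ and $\delta=1$ the polynomials are affine, and we recover the polyhedral certification of [8].

*Remark 2:* For $\delta=1$, the degree bound is attained for every $r\ge1$. Take $H=\operatorname{diag}(\theta_1,\dots,\theta_r)$, $f=-\mathbf 1$, $\epsilon=0$, the single constraint $\sum_ix_i\le\theta_{r+1}$, and $\Theta_0=[1,2]^r\times[0,r]$. The two regions meet along the graph $\theta_{r+1}=\sum_{i\le r}1/\theta_i$. Clearing denominators gives a polynomial of degree $r+1$ that is linear in $\theta_{r+1}$ with coprime coefficients. It is therefore irreducible and divides every polynomial that vanishes on the graph. So every description of the regions by polynomial inequalities in $\theta$ needs degree at least $r+1$.

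The sign rule also gives a vertex test for weights that are tuned online.

*Corollary 1:* Let $r=0$ and $\delta=1$ in (1), and add $\frac12\sum_{i=1}^q\tau_i(v_i^Tx+c_i(\theta))^2$ to the cost, with $v_i$ constant and $c_i$ affine. Let $\tau$ range over a box $\mathcal B\subseteq\mathbb R^q_{\ge0}$, and let $\Theta\subseteq\Theta_0$ be a polytope. If the run is the same at all vertices of $\mathcal B\times\Theta$, then it is the same on all of $\mathcal B\times\Theta$.

*Proof:* Each $\tau_i$ enters $Z$ through a term of rank at most one, and $\theta$ enters only the last column. So every minor of $Z$ is affine in each $\tau_i$ separately, and affine in $\theta$ for fixed $\tau$. The conditions of a run are convex in the minors. Its region is therefore convex in each $\tau_i$ and in $\theta$ separately. Taking convex hulls in one argument at a time proves the claim. ∎

## V. Limits of certification

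### A. One parameter-dependent constraint normal

*Theorem 3:* Let $g_1,\dots,g_s$ be rational polynomials of degree at most two, let $\Theta_0=[0,1]^p$, let $\epsilon$ be rational, and put $T=s(p+2)$. One can construct in polynomial time an mpQP with the following properties.

- It is feasible on $\Theta_0$, $H$ is constant and diagonal, $f=0$, and $b$ is affine.
- All constraints but one are bounds on single variables. The remaining one has a normal that is affine in $\theta$.
- Algorithm 1 takes $T+4$ iterations if $g_i(\theta)>0$ for all $i$, and $T+2$ iterations otherwise.

*Proof:* When $f=0$, scaling $b$ scales all slacks, so we may assume $\epsilon<1/4$. By Lemma 4 we may analyze Algorithm 2.

*Construction.* The variables are $x\in\mathbb R^T$ and $u\in\mathbb R$, and the cost is $\frac12\|x\|^2+\frac\eta2u^2$. The constraints, numbered $0,\dots,T+1$, are

$$1+a(\theta)^Tx-u\le0,\qquad\beta_t(\theta)-x_t\le0\ \ (1\le t\le T),\qquad2-4u\le0.$$

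Split $1,\dots,T$ into $s$ consecutive blocks of length $p+2$, and let $c_t=2(T+2-t)$. Put $\beta_t=c_t+\theta_h$ if $t$ has position $h\le p$ in its block, and $\beta_t=c_t$ otherwise. With $\beta_{T+1}\triangleq2$, we have $\beta_t\ge\beta_{t+1}+1$ on $\Theta_0$.

We choose $a$ to control the partial sums $V_t\triangleq1+\sum_{t'\le t}a_{t'}\beta_{t'}$. Let $g_0=0$ and $\kappa>0$. Block $i$ starts with the sum $1-\kappa g_{i-1}$. Write

$$g_{i-1}-g_i=\text{const}+\sum_{h=1}^p\theta_h\ell_h(\theta)$$

with $\ell_h$ affine, and set $a_t=\kappa\ell_h$ in position $h\le p$. After these $p$ positions, $V_t+\kappa g_i$ is affine. In the last two positions of the block, denoted $t_i$ and $t_i+1$, the function $\beta_t$ is constant. We can therefore choose affine coefficients there such that

$$V_{t_i}=\beta_{t_i+1}-\kappa g_i,\qquad V_{t_i+1}=1-\kappa g_i.$$

For $t\notin\{t_1,\dots,t_s\}$, the difference $V_t-1$ is $\kappa$ times a fixed polynomial. Choose $\kappa$ so that $|V_t-1|\le1/4$ on $\Theta_0$ for these $t$. Then $V_t\ge3/4$ for all $t$. Finally, let $B\ge1$ bound all $|a_t|$ and $V_t$ on $\Theta_0$, and set $\eta=1/(4TB^2)$. Suitable $\kappa$ and $B$ are found in polynomial time by summing absolute values of coefficients.

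*Before constraint 0 enters.* The working set $\{1,\dots,t\}$, $0\le t\le T$, is stationary, with multipliers $\beta_1,\dots,\beta_t$. Constraint $0$ is violated by $V_t$, and constraint $t'>t$ by $\beta_{t'}$. Hence index $0$ is added exactly when $V_t\ge\beta_{t+1}$, that is, when $t=t_i$ and $g_i(\theta)\le0$ for some $i$. Otherwise $t+1$ is added.

*After constraint 0 enters.* For $\mathcal W=\{0,1,\dots,t\}$ with $t\le T$, the subproblem has the solution

$$u=\frac{V_t}{1+\eta\sum_{t'>t}a_{t'}^2}\ge\frac35,\qquad\lambda_0=\eta u,$$

with $\lambda_{t'}=\beta_{t'}+a_{t'}\lambda_0$ for $1\le t'\le t$ and $x_{t'}=-a_{t'}\lambda_0$ for $t'>t$. Since $|a_{t'}\lambda_0|\le1/4$, all multipliers are positive, and the remaining bounds on $x$ keep their order of violation. Constraint $T+1$ is satisfied. So $t+1$ is added if $t<T$, and the algorithm stops if $t=T$.

Consequently, if some $g_i(\theta)\le0$, there are $T+1$ additions and no removals, which makes $T+2$ iterations.

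If all $g_i(\theta)>0$, then $1,\dots,T+1$ are added first, giving $u=1/2$ and $\lambda_{T+1}=\eta/8$. Constraint $0$ is now violated by $V_T-1/2\ge1/4$ and is added. The next iteration is singular, with $\tilde\lambda=(1,a,-1/4)$. The step $\eta/2$ brings $\lambda_{T+1}$ to zero and leaves the other multipliers positive. So $T+1$ is removed, and the algorithm stops at $\{0,\dots,T\}$ after $T+4$ iterations. ∎

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP.

*Corollary 2:* Given a rational instance of (1) with $\delta=1$ and an integer $k_0$ in unary, deciding whether some $\theta\in\Theta_0$ needs more than $k_0$ iterations is $\exists\mathbb R$-complete. This holds already for the problems in Theorem 3, which have $r\le2$. For $r=0$, the decision problem is in NP.

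*Proof:* Given a real vector $\theta$, the first $k_0$ iterations can be simulated with polynomially many arithmetic operations and comparisons. Problems with such a real verifier belong to $\exists\mathbb R$ [17].

By results of Mnëv and Shor (see [18]), it is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple. The orientations are strict quadratic inequalities in the coordinates, and any solution can be scaled and translated into the unit square. Hardness therefore follows from Theorem 3 with $k_0=T+2$.

For $r=0$, guess the first $k_0$ outcomes and the signs of their affine test polynomials, and verify the guess by linear programming. ∎

*Remark 3:* Apply Theorem 3 to $\theta_1<1/2$ and $\theta_{i+1}<\theta_i^2$, $i<p$. The worst case then occurs on a set with nonempty interior but volume at most $2^{-2^{p-1}}$. Uniform sampling needs doubly exponentially many trials in expectation to find it.

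### B. The number of regions

In the next two lemmas we study Algorithm 2 with $\epsilon=0$. Call a pair $(Q,d)$ with $Q\succ0$ *regular* if its run satisfies three conditions:

- no $\lambda_h^*$ with $h\in\mathcal W$ vanishes;
- no $\mu_i$ with $i\notin\mathcal W$ vanishes in a stationary iteration;
- no index is chosen by a tie.

All decisions are then strict, so small perturbations preserve both the run and regularity. The following lemma lets one problem drive another.

*Lemma 6:* Let $(Q_1,d_1)$ be regular on the index set $I$, with stationary points $\lambda^1,\lambda^2,\dots$ and corresponding working sets $\mathcal W^1,\mathcal W^2,\dots$. Let $Q_2\succ0$ be indexed by $J$, and let $C\in\mathbb R^{J\times I}$. Consider the QP with $f=0$ and

$$H^{-1}=\begin{pmatrix}Q_1&0\\0&\eta^{-3}Q_2\end{pmatrix},\quad A=\begin{pmatrix}\mathrm{Id}&0\\\eta^{-1}CQ_1^{-1}&\mathrm{Id}\end{pmatrix},\quad b=\begin{pmatrix}d_1\\\eta^{-1}d_2\end{pmatrix}.\tag{8}$$

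For every $d_2$ outside finitely many hyperplanes and all sufficiently small $\eta>0$, its dual is regular. Its stationary iterations fall into consecutive phases $t=1,2,\dots$, one for each $\lambda^t$, with the following properties.

1. In phase $t$, $\mathcal W\cap I=\mathcal W^t$.
2. In phase $t$, $\mathcal W\cap J$ follows Algorithm 2 on $(Q_2,d_2+C\lambda^t)$, from a stationary working set to the support of the minimizer.
3. No index of $J$ is added between phases.

*Proof:* Substitute $\lambda_J=\eta^2\xi$, which does not affect the ratio tests. The slacks become

$$\mu_I=Q_1\lambda_I+d_1+\eta C^T\xi,\qquad\eta\mu_J=C\lambda_I+Q_2\xi+d_2+\eta CQ_1^{-1}C^T\xi.$$

Define a limit procedure by setting $\eta=0$ on the right-hand sides and giving violated indices in $J$ priority over those in $I$. Its linear systems are block triangular with positive definite diagonal blocks, and hence nonsingular.

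In this procedure, $\lambda_I^*$ is the subproblem solution of $(Q_1,d_1)$ for $\mathcal W\cap I$. After an index of $J$ is added, $\lambda_I$ rests at some $\lambda^t$, and $\xi$ follows Algorithm 2 on $(Q_2,d_2+C\lambda^t)$. An index of $I$ is added only when that problem has been solved. Then $\lambda_I$ moves along the same segments as in the run of $(Q_1,d_1)$, and removals from $J$ merely subdivide these segments. So the procedure is finite. If its decisions are strict, it has properties 1–3.

We now show that its decisions are strict for generic $d_2$. Those within $I$ are strict by regularity. For fixed $\mathcal W$, the working components of $\xi^*$, the nonworking slacks in $J$, and the differences of two such slacks are nonconstant affine functions of $d_2$. We exclude their zero sets.

It remains to exclude a tie in the ratio test between some $l\in J$ and another index $h$. Let $S=\mathcal W\cap J$. The slacks on $\mathcal W\setminus j$ vanish throughout each line search. At the tie point, $\xi$ is thus supported on $S\setminus\{h,l\}$ and

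$$(C\lambda_I+Q_2\xi+d_2)_i=0\qquad(i\in S\setminus j).$$

There are three cases.

- If $j\in J$, then $h\in J$ and $\lambda_I=\lambda^t$. There are $|S|-1$ equations in $|S|-2$ unknowns.
- If $j\in I$ and $h\in J$, then $\lambda_I$ lies on one of finitely many fixed segments. There are $|S|$ equations in $1+(|S|-2)$ unknowns.
- If $j,h\in I$, then $\lambda_I$ is an endpoint of such a segment. There are $|S|$ equations in $|S|-1$ unknowns.

In each case $d_2$ lies in one of finitely many proper affine subspaces, which we exclude.

The limit procedure now makes finitely many strict decisions. By continuity, Algorithm 2 makes the same decisions for small $\eta$, since the factor $\eta^{-1}$ in $\mu_J$ enforces the priority of $J$. ∎

Exponentially long runs are known from [5]. We need a regular one, which Lemma 6 supplies by a doubling argument in the style of Klee and Minty.

*Lemma 7:* For every $k\ge1$ there is a regular pair of dimension $2k$ with at least $2^k$ stationary iterations.

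*Proof:* The pair $Q_1=\mathrm{Id}$, $d_1=(-2,-1)^T$ is regular, with stationary points $(0,0)$, $(2,0)$ and $(2,1)$. This settles $k=1$.

Given a pair $(Q_2,d_2)$ for $k$, choose $c$ with $d_2+2c\mathbf1>0$, and let $C=c\,\mathbf1\,(1,-2)$. Apply Lemma 6, after a perturbation of $d_2$ that preserves this inequality and the run. The three phases have linear terms $d_2$, $d_2+2c\mathbf1$ and $d_2$. The second phase ends with $\mathcal W\cap J=\emptyset$. So the first and the third phase each contain a complete cold-started run of $(Q_2,d_2)$. ∎

*Theorem 4:* Among the problems (1) with $\delta=1$, $m$ constraints, $n\le m$ variables and $p\ge m$ parameters, the largest number of regions is $2^{\Theta(m\min\{p,m^2\})}$ as $m\to\infty$. The lower bound holds for everywhere feasible problems in which only $A$ varies, counting only regions with nonempty interior. If $H$ and $A$ are constant, there are at most $2^{O(m^2)}$ regions for any $p$.

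*Proof:* *Upper bounds.* By Theorem 1, the run is determined by the signs of $O(m^32^m)$ polynomials. A family of $N$ polynomials of degree at most $D$ in $p$ variables has $(O(ND))^p$ sign patterns, zeros included [19]. We apply this with three choices of variables.

- With the variables $\theta$, we have $D\le2m+1$ by Lemma 5, which gives $2^{O(mp)}$.
- With the entries of $Q$ and $d$ as variables, we have $D\le m$, which gives $2^{O(m^3)}$.
- If $Q$ is constant, the $m$ entries of $d$ suffice, which gives $2^{O(m^2)}$.

*Lower bound.* Let $k=\lfloor m/3\rfloor$ and $s=\lfloor k/5\rfloor$, and take $(Q_1,d_1)$ from Lemma 7. By regularity and Lemmas 2 and 4, its stationary points have at least $2^k$ distinct supports. The entropy bound gives

$$\sum_{i<s}\binom{2k}{i}\le2^{0.94k}<2^k.$$

By the Sauer–Shelah lemma [20], the supports therefore shatter a set of size $s$, which we denote by $\{1,\dots,s\}$. That is, for each $X\subseteq\{1,\dots,s\}$ there is a stationary point $\lambda^X$ whose support meets this set exactly in $X$.

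We claim that the $2^s$ numbers $1+\sum_{h\le s}c_h\lambda_h^X$ take at least $2^{s(s-1)/2}$ zero-free sign patterns as $c$ ranges over $\mathbb R^s$. As in [15], choose the coordinates one at a time. Each zero-free pattern on the subsets of $\{1,\dots,i-1\}$ holds on an open set of $(c_1,\dots,c_{i-1})$. For each of the $2^{i-1}$ sets $X$ with largest element $i$, the sign changes at

$$c_i=-\Big(1+\sum_{h<i}c_h\lambda_h^X\Big)\Big/\lambda_i^X.$$

These affine functions are distinct because their supports differ. They therefore take distinct values at some point of the open set. Varying $c_i$ at that point extends the pattern in $2^{i-1}+1$ ways, and the claim follows.

Fix one vector $c$ for each pattern, and let $q=\min\{k,\lfloor p/s\rfloor\}$. Form all matrices $C$ whose $q$ rows are such vectors, padded with zeros. Apply Lemma 6 with $Q_2=\mathrm{Id}$. As there are finitely many matrices $C$, a single $d_2$ close to $\mathbf1$ and a single $\eta$ serve for all of them and preserve all the signs.

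Phase $t$ ends with $\mathcal W\cap J=\{i:(d_2+C\lambda^t)_i<0\}$. The run thus reveals the sign pattern of every row of $C$, and the number of distinct runs is at least

$$2^{qs(s-1)/2}=2^{\Omega(m\min\{p,m^2\})}.$$

Take the $qs\le p$ free entries of $C$ as parameters, in a box containing all chosen values in its interior. In (8), only $A$ depends on them, and it does so affinely. Since $A$ is invertible, the QP is always feasible. By regularity, each of the runs occurs on an open set. Unused parameters and constraints $0\le1$ bring the dimensions to exactly $p$ and $m$. For $\epsilon>0$, multiplying $b$ by a large constant gives the same runs near the chosen values. ∎

## VI. Example

Let $H=\mathrm{Id}$, $f=0$, $\epsilon=0$ and $\Theta_0=[0,3]^2$, with constraints $3x_1\ge3$ and $\theta_1x_1+x_2\ge\theta_2$. Then

$$Q=\begin{pmatrix}9&3\theta_1\\3\theta_1&1+\theta_1^2\end{pmatrix},\qquad d=\begin{pmatrix}-3\\-\theta_2\end{pmatrix}.$$

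Index 1 is always added first. At $\mathcal W=\{1\}$ we have $P_2=9(\theta_1-\theta_2)$. At $\mathcal W=\{1,2\}$ and at $\mathcal W=\{2\}$ we have $P_1=3(\theta_1\theta_2-1-\theta_1^2)$. Table I gives three regions.

| Region | Working sets | Iterations |
|---|---|---|
| $\theta_2\le\theta_1$ | $\emptyset,\{1\}$ | 2 |
| $\theta_2>\theta_1$, $\ \theta_1\theta_2\le1+\theta_1^2$ | $\emptyset,\{1\},\{1,2\}$ | 3 |
| $\theta_1\theta_2>1+\theta_1^2$ | $\emptyset,\{1\},\{1,2\},\{2\}$ | 4 |

The worst-case region is bounded by a hyperbola. Freezing $\theta_1$ at its extreme values $0$ and $3$ and certifying the two constant-matrix problems gives 3 and 2 iterations, respectively, and so misses the worst case.

## VII. Conclusion

The cold-started NNLS method and its dual counterpart follow one rule that is linear in the minors of the problem data. This extends exact certification to strictly convex QPs whose data are all polynomial in the parameter. With an unrestricted number of parameters, varying matrices make the worst-case decision problem $\exists\mathbb R$-complete and raise the possible number of regions from $2^{O(m^2)}$ to $2^{\Theta(m^3)}$. The results assume exact arithmetic, and we have not implemented the enumeration in Theorem 2. An implementation for a small number of scheduling parameters is a natural next step.
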